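# Undecidability of exact deconvolution for linear stochastic systems and its application to fault reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the unknown input of a linear Itô system with multiplicative noise, started at zero, can be recovered exactly from one measured path by a causal Borel filter, linear or not. Without noise, a rank test gives the answer. We prove that with one scalar Wiener process the question is undecidable. This holds for mean-square stable systems of a fixed dimension with rational matrices, even if the noise depends only on the input or only on the state. On the systems constructed, the best mean-square peak-to-peak error gain is either 0 or 1, so no algorithm approximates it with error below 1/2. The construction uses undisturbed measurements. When the input feedthrough to the measurements has full row rank, we show that a rank test decides exact estimation and that a linear filter, possibly unstable, suffices. Exact reconstruction of a single sensor fault is also undecidable in general.

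**Keywords:** deconvolution filtering; linear stochastic system; left invertibility; $L_\infty$-induced norm; undecidability; fault reconstruction

## 1. Introduction

The first question in a deconvolution problem is whether the measurements determine the input. For deterministic linear systems this property, left invertibility, is decided by the tests of Sain and Massey [1] and Silverman [2]. Inversion algorithms were later developed for classes of nonlinear systems [3] and for switched linear systems [4]. Darouach [5] has recently given finite algebraic criteria for recovering a prescribed function of the state under unknown inputs.

For linear systems with multiplicative white noise, deconvolution has mostly been treated through sufficient conditions. Berman and Shaked [6] bounded the mean-square peak-to-peak gain by linear matrix inequalities (LMIs). Tabarraie [7] added input-dependent noise, designed linear deconvolution filters for polytopes of systems, and applied them to sensor faults. These conditions certify that a linear filter attains a given level. They do not determine the best level that the measurements permit, or whether that level is zero.

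Multiplicative noise affects this question in two ways. It can hide the input, and it can also reveal the input through the quadratic variation of the measurements. The use of quadratic variation as an extra observation is familiar in Bayesian filtering [8,9]. Since the model has constant coefficients, one might still expect a finite algebraic test, like the Kalman-type criteria for its controllability [10]. We have not found this question treated in the literature.

We show that no such test exists. For each recursively enumerable set $S$ of positive integers, we construct a two-vertex polytope of stable systems in the class of [7]. Its member with weight $\alpha$ fails to be left invertible exactly when $1/\alpha\in S$. At these weights no filter improves on the zero estimate. At all other weights a Borel filter that knows the matrices and the zero initial state has zero error. We also give a rank test for the case in which every combination of measurements is directly disturbed.

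Encoding Diophantine equations in algebraic differential equations, with integrality enforced by the zeros of the sine, is an old idea [11,12], and we adapt it. The new step is that two inputs of a constant linear Itô system can be confused only under a collinearity constraint, and that this constraint can simulate such equations. For other undecidable problems in control, see [13].

**Notation.** The Euclidean norm is $\|\cdot\|$, expectation is $\mathbb E$, and $p\wedge b=pb^T-bp^T$. The space $H^1$ consists of the absolutely continuous functions with square integrable derivative. Processes are defined on a filtered probability space satisfying the usual conditions, and
$$\|f\|_\infty=\operatorname*{ess\,sup}_{t\ge0}\big(\mathbb E\|f(t)\|^2\big)^{1/2}.$$

## 2. Problem formulation

The system of [7] is
$$\begin{aligned}
dx&=(Ax+B_1\omega)\,dt+(G_1x+G_2\omega)\,d\beta,\qquad x(0)=0,\\
y&=C_2x+D_2\omega,\\
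z&=C_1x+D_{11}\omega .
\end{aligned}\tag{1}$$
Here $x\in\mathbb R^n$ is the state, $y\in\mathbb R^r$ is measured, $z\in\mathbb R^m$ is to be estimated, and $\beta$ is an unmeasured scalar Wiener process. An *input* is a progressively measurable $\mathbb R^q$-valued process $\omega$ with $\|\omega\|_\infty<\infty$.

**Definition 1.** The system is *exponentially stable in mean square* (ESMS) if, for $\omega=0$, $\mathbb E\|x(t)\|^2$ decays exponentially from every initial state.

The filters of [7] have the form
$$d\hat x=(A_f\hat x+B_fy)\,dt,\qquad \hat x(0)=0,\qquad \hat z=C_f\hat x+D_fy.\tag{2}$$
We admit every measurable causal rule.

**Definition 2.** A *filter* is a Borel map $\Phi:(0,\infty)\times L^2([0,\infty);\mathbb R^r)\to\mathbb R^m$, with estimate $\hat z(t)=\Phi(t,y1_{[0,t]})$. Its *gain* is the infimum of the numbers $\gamma\geq0$ such that
$$\|z-\hat z\|_\infty\le\gamma\|\omega\|_\infty\quad\text{for every input }\omega.$$
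The infimum of the gains of all filters is denoted by $\gamma^*$. A filter of gain zero is *exact*. The system is *left invertible* if an exact filter exists for $z=\omega$.

For $z=\omega$ the zero estimate has gain 1, so $0\le\gamma^*\le1$.

**Remark 1.** We use the essential supremum in time where [7] uses the supremum. Otherwise an invisible change of $\omega$ at one instant would rule out inversion whenever $\ker D_2\ne0$, even without noise. By Lebesgue's differentiation theorem, Definition 2 includes (2). As in classical left invertibility, a filter may use the system matrices and the condition $x(0)=0$, and it need not be continuous or stable.

We use two known results.

**Proposition 1** (Davis–Putnam–Robinson–Matiyasevich [14]). For every recursively enumerable set $S$ of positive integers there is an integer polynomial $P(a_2,\dots,a_\ell)$ such that a positive integer $k$ lies in $S$ if and only if $P(k,a_3,\dots,a_\ell)=0$ has a solution in nonnegative integers.

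**Proposition 2** (Lusin–Souslin [15, Section 15.A]). An injective Borel map from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse.

## 3. Main results

Two lemmas reduce inversion to a question about deterministic differential equations. Let $\xi=(p,b)\in\mathbb R^N\times\mathbb R^N$, let $F_0,F_1$ be real matrices of equal size with $2N$ columns, and consider
$$F_1\dot\xi=F_0\xi,\qquad \xi(0)=0.\tag{3}$$
A solution $\xi\in H^1[0,T]$ is called *aligned* if $p(t)\wedge b(t)=0$ for all $t$. Equivalently, $p(t)+ib(t)$ is always a complex multiple of a real vector.

With (3) and a noise intensity $\varepsilon$ we associate the equations
$$\begin{aligned}
d\xi&=(-\xi+u)\,dt,\\
d\eta&=(-\eta+b)\,dt+\varepsilon v\,d\beta,\\
y&=\big(\eta,\ \ F_1(u-\xi)-F_0\xi,\ \ v-p\big),
\end{aligned}\tag{4}$$
with state $x=(\xi,\eta)\in\mathbb R^{3N}$. They define two systems of the form (1). In $\Sigma_{\rm in}$ the input is $\omega=(u,v)$, so that $G_1=0$. In $\Sigma_{\rm st}$ the input is $\omega=u$ and we put $v=p$, so that $G_2=0$.

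**Lemma 1.** Both systems are ESMS. Let $\varepsilon\ne0$ and let $z$ be a linear function of $(\xi,\omega)$. For either system the following holds.

(a) If (3) has no nonzero aligned solution on any interval $[0,T]$, then an exact filter exists.

(b) Suppose that (3) has a nonzero solution $\xi\in C^1[0,T]$ with $b=hp$ for a continuous scalar function $h$. Let $\bar\omega$ be the deterministic input given on $[0,T]$ by $u=\dot\xi+\xi$ and $v=p$, and let $\bar z$ be the corresponding value of $z$. Then
$$\gamma^*\ge\exp\Big(-\frac1{2\varepsilon^2}\int_0^Th^2dt\Big)\,\frac{\max_{[0,T]}\|\bar z\|}{\max_{[0,T]}\|\bar\omega\|}.\tag{5}$$

**Proof.** See Appendix A.

The next lemma shows that alignment supplies a free time-varying coefficient, although (3) has constant coefficients. Consider words $\sigma$ in two letters $\partial$ and $\mu$, including the empty word $\emptyset$, and write $|\sigma|$ for the length. Given a scalar function $\theta$, words act on vector functions by $\partial\rho=\dot\rho$ and $\mu\rho=\theta\rho$. Fix $d\ge2$ and real matrices $L_\sigma$ of equal size with $\nu$ columns. We compare the equation
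$$\sum_{|\sigma|\le d}L_\sigma\,\sigma\rho=0,\tag{6}$$
in which both $\theta$ and $\rho$ are unknown, with the linear system
$$\dot\zeta_\sigma=\zeta_{\partial\sigma}+i\zeta_{\mu\sigma}\quad(|\sigma|<d),\qquad \sum_{|\sigma|\le d}L_\sigma\zeta_\sigma=0,\qquad\zeta(0)=0.\tag{7}$$
Here $\zeta=(\zeta_\sigma)_{|\sigma|\le d}$ and $\zeta_\sigma\in\mathbb C^\nu$. With $\zeta=p+ib$, the real and imaginary parts of (7) form a system (3). The matrices $L_\sigma$ enter only $F_0$, and they do so affinely.

**Lemma 2.** (a) If (7) has a nonzero aligned solution, then (6) has a solution $\theta\in C^{d-1}(I)$, $\rho\in C^d(I;\mathbb R^\nu)$ on a bounded interval $I=(t_0,t_1)$ such that $\rho$ has no zero in $I$ and $\rho(t)\to0$ as $t\downarrow t_0$.

(b) Let $\theta,\rho$ be smooth real solutions of (6) on $(0,T]$. Suppose that $\theta$ is bounded and that $\sigma\rho\to0$ as $t\downarrow0$ for all $|\sigma|\le d+1$. Put $\phi(t)=\int_0^t\theta\,ds$. Then $\zeta_\sigma=e^{i\phi}\sigma\rho$ is an aligned solution of (7) in $C^1[0,T]$.

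**Proof.** See Appendix B.

## 4. Undecidability of exact deconvolution

We now apply the two lemmas to a polytope of systems.

**Theorem 1.** Let $S$ be a recursively enumerable set of positive integers. There is a family of ESMS systems (1), indexed by $\alpha\in[0,1]$, with $z=\omega$, $G_1=0$ and
$$C_2=(1-\alpha)C_2^{(0)}+\alpha C_2^{(1)},$$
where $C_2^{(0)}$, $C_2^{(1)}$ and all the other system matrices are fixed integer matrices, such that:

(a) If $\alpha=1/k$ with $k\in S$, then $\gamma^*=1$.

(b) For every other $\alpha$, the system is left invertible, so $\gamma^*=0$.

(c) Statements (a) and (b) remain true when the noise matrices are multiplied by any $\varepsilon\ne0$. For $\varepsilon=0$, every member has an injective input-output map.

The same holds with $G_2=0$ in place of $G_1=0$.

**Proof.** See Appendix C.

**Corollary 1.** There are fixed dimensions $n,q,r$ for which the following holds for ESMS systems (1) with $z=\omega$ and $G_1=0$.

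(a) For rational matrices, no algorithm decides left invertibility, and none computes $\gamma^*$ with error less than $1/2$.

(b) The left invertible systems with rational matrices are not recursively enumerable.

(c) The left invertible systems with real matrices do not form a semialgebraic set.

The same holds with $G_2=0$ in place of $G_1=0$.

**Proof.** Take $S$ recursively enumerable but not recursive, and put $\alpha=1/k$. An algorithm as in (a) would decide $S$. An enumeration as in (b) would enumerate the complement of $S$, which would also make $S$ recursive. Finally, $\{1/k:k\in S\}$ is countably infinite, so it is not semialgebraic. ∎

**Remark 2.** Part (c) excludes a characterization by finitely many rank conditions or matrix inequalities that are polynomial in the data and in auxiliary variables. Part (b) shows that every algorithmically generated hierarchy of sufficient LMI conditions with rational coefficients misses some left invertible system.

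**Remark 3.** The lower bound in Theorem 1(a) uses only deterministic inputs. The filter in Theorem 1(b) works for all inputs, but depends on $\alpha$. The dimensions are very large, and we have not tried to reduce them.

## 5. Exact deconvolution with disturbed measurements

In (4) the vector $\eta$ is measured without disturbance. We next show that undecidability requires some measurement of this kind. Suppose that $D_2$ has full row rank, let $K$ be a right inverse, and put
$$\Pi=I-KD_2,\qquad\bar A=A-B_1KC_2,\qquad\bar C=C_1-D_{11}KC_2.$$
Let $\mathcal N=\bigcap_{j=0}^{n-1}\ker\bar C\bar A^j$. Let $\mathcal R$ be the smallest subspace that contains $\operatorname{im}B_1+\operatorname{im}G_2$ and is invariant under $A$ and $G_1$. Both subspaces are computed in at most $n$ steps of linear algebra.

**Theorem 2.** If $D_2$ has full row rank, the following are equivalent.

(a) $\gamma^*=0$.

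(b) $D_{11}\Pi=0$ and $\operatorname{im}(B_1\Pi)+\operatorname{im}G_2+G_1\mathcal R\subset\mathcal N$.

(c) The filter (2) with $A_f=\bar A$, $B_f=B_1K$, $C_f=\bar C$, $D_f=D_{11}K$ is exact.

**Proof.** See Appendix D.

## 6. Application to fault reconstruction

Following [7, Section 6], regard $y$ as the fault-free measurements and add one faulty sensor,
$$y_f=z+f.$$
Here $z=C_1x+D_{11}\omega$ is scalar, and the fault $f$ is any progressively measurable process with locally square integrable paths. A filter driven by $(y,y_f)$ *attains level* $\gamma$ if $\|f-\hat f\|_\infty\le\gamma\|\omega\|_\infty$ for all $\omega$ and $f$.

**Corollary 2.** For ESMS systems of a suitable fixed dimension with rational matrices, it is undecidable whether level zero is attainable, and also whether every positive level is attainable. If $D_2$ has full row rank, both questions are decided by Theorem 2(b).

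**Proof.** A filter for $z$ gives the fault estimate $\hat f=y_f-\hat z$, with the same error norm. Conversely, the fault $f=-z$ makes $y_f=0$. Hence feeding $(y,0)$ to a fault estimator of level $\gamma$ and changing the sign gives a filter for $z$ of gain at most $\gamma$. The two problems therefore have the same attainable levels, which proves the last assertion.

Now use the systems of Appendix C with $S$ not recursive. Let $z$ be the coordinate of $\xi$ equal to the real part of the first entry of $\zeta_\emptyset$. For $\alpha=1/k$ with $k\notin S$, Lemma 1(a) gives an exact filter. For $k\in S$, the solution constructed in Appendix C has $\bar z=\theta^M\cos\phi\not\equiv0$, so (5) gives $\gamma^*>0$. ∎

## 7. Illustrative examples

Two small systems show the opposite effects that noise can have. In both, $z=\omega$.

### 7.1. Noise that hides the input

Let
$$dx=(-x+\omega)\,dt+\varepsilon\omega\,d\beta,\qquad y=x.$$
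For $\varepsilon=0$ we have $\omega=\dot y+y$. For $\varepsilon\ne0$, apply the proof of Lemma 1(b) to the inputs $\pm1$ on $[0,T]$, with $p=h=1$. It gives $\gamma^*\ge e^{-T/(2\varepsilon^2)}$ for every $T>0$. Hence $\gamma^*=1$, however weak the noise is.

### 7.2. Noise that reveals the input

Let
$$dx_1=(-x_1+\omega)\,dt,\qquad dx_2=-x_2\,dt+(x_1+x_2)\,d\beta,\qquad y=x_2.$$
The system is ESMS, since $Q=\operatorname{diag}(2,1)$ satisfies $A^TQ+QA+G_1^TQG_1<0$. We have $\mathbb Ey=0$ for every input. Thus every filter (2) has $\mathbb E\hat z=0$, and a constant input shows that its gain is at least 1.

Put $g=x_1+x_2$. Itô's formula gives
$$\frac d{dt}[y,y]=g^2,\qquad \frac d{dt}[g^2,y]=2g^3.$$
Quadratic covariations can be computed causally from the paths [16]. The measurement therefore determines $g$, then $x_1=g-y$, and finally $\omega=\dot x_1+x_1$. This system is left invertible although its noise-free transfer function is zero.

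## 8. Conclusions

One multiplicative Wiener process makes left invertibility of stable linear systems undecidable. It also makes the optimal peak-to-peak level over all causal Borel filters uncomputable. Either input-dependent or state-dependent noise is enough. When $D_2$ has full row rank, exact estimation is governed by a rank test. Whether a positive optimal level is computable in that case is not settled here.

## Appendix A. Proof of Lemma 1

For $\omega=0$ we have $\xi(t)=e^{-t}\xi(0)$ and $\eta(t)=e^{-t}(\eta(0)+tb(0))$, with the extra term $\varepsilon e^{-t}p(0)\beta(t)$ for $\Sigma_{\rm st}$. Both systems are therefore ESMS.

(a) The input $u$ of $\Sigma_{\rm st}$ produces the same state and measurement as the input $(u,p)$ of $\Sigma_{\rm in}$, and $\|p\|_\infty\le\|u\|_\infty$. It suffices to treat $\Sigma_{\rm in}$.

*Step 1: two properties of almost every path.* Put $Y(s)=\eta(s)+\int_0^s\eta$, so that $dY=b\,ds+\varepsilon v\,d\beta$. Partition $[0,s]$ by the successive times at which $Y$ has moved a distance $2^{-k}$. Let $Q_k(s)$ be the sum of $\Delta Y\Delta Y^T$ over this partition. For every input, the following hold almost surely.

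(i) For every rational $s\geq0$, $Q_k(s)\to\varepsilon^2\int_0^svv^T$.

(ii) For all rationals $0\le s_1<s_2$ such that $v$ agrees almost everywhere on $[s_1,s_2]$ with some $\tilde v\in H^1[s_1,s_2]$,
$$\int_{s_1}^{s_2}\tilde v\wedge dY=\int_{s_1}^{s_2}\tilde v\wedge b\,ds,$$
where the left side is a Riemann–Stieltjes integral.

For (i) we use the argument of [16]. Let $Y^k$ be $Y$ frozen at the last partition time, so that $\|Y-Y^k\|\le2^{-k}$. By Itô's formula, $Q_k(s)-\varepsilon^2\int_0^svv^T$ is the sum of $\int_0^s(Y-Y^k)\,dY^T$ and its transpose. Its mean square is $O(4^{-k})$, so it tends to zero almost surely.

For (ii), put $v^k(s)=k\int_{s-1/k}^sv$, with $v=0$ at negative times. These processes are adapted and absolutely continuous, and $\mathbb E\int_0^T\|v^k-v\|^2ds\to0$ for each $T$. Along a subsequence, almost surely, $\int v^kd\beta\to\int v\,d\beta$ locally uniformly. By integration by parts, each $\int v^kd\beta$ is almost surely a Riemann–Stieltjes integral.

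Fix a path with these properties and an interval as in (ii). For each $s'\in(s_1,s_2)$ we have $v^k\to\tilde v$ in $H^1[s',s_2]$. Passing to the limit, and then letting $s'\downarrow s_1$, shows that $dY=b\,ds+\varepsilon\tilde v\,d\beta$ on $[s_1,s_2]$ in the Riemann–Stieltjes sense. Since $\tilde v\wedge\tilde v=0$, (ii) follows.

*Step 2: uniqueness.* Let $\mathcal G$ be the set of triples
$$(t,\omega,\eta)\in(0,\infty)\times L^2([0,\infty);\mathbb R^{3N})\times C([0,\infty);\mathbb R^N)$$
such that $\omega=(u,v)$ vanishes after $t$, $\eta$ is constant after $t$, and (i), (ii) hold for $s,s_2<t$. Here $\xi$ is computed from $u$ with $\xi(0)=0$, and $Y$ is computed from $\eta$.

The set $\mathcal G$ is Borel. Condition (i) involves countably many limits of Borel functions. For (ii), apply Proposition 2 to the inclusion $H^1[s_1,s_2]\to L^2[s_1,s_2]$, and note that the integral is continuous in $(\tilde v,Y)\in H^1\times C$.

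Define the Borel map $\Gamma(t,\omega,\eta)=(t,y1_{[0,t]})$ on $\mathcal G$ by the last line of (4). We claim that it is injective. Two triples with the same image have the same $t$, $\eta$ and $Y$. Mark the second by primes and write $\delta$ for differences. On $[0,t]$, the function $\delta\xi$ solves (3), and $\delta v=\delta p$ almost everywhere. By (i), $vv^T=v'v'^T$, so $v'=\pm v$ at almost every time.

Take a closed interval in $(0,t)$, with rational endpoints, on which $\delta p$ has no zero. There $v=-v'=\delta p/2$ almost everywhere. Since $\delta p\in H^1$, condition (ii) applies to both triples and gives
$$\int\delta p\wedge b\,ds=\int\delta p\wedge dY=\int\delta p\wedge b'\,ds.$$
This holds on every such interval. By continuity, $\delta p\wedge\delta b=0$ wherever $\delta p\ne0$, and hence everywhere. Thus $\delta\xi$ is aligned, so it vanishes by hypothesis. Then $\delta u=0$ and $\delta v=0$, which proves the claim.

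*Step 3: the filter.* By Proposition 2, $\Gamma$ has a Borel image and a Borel inverse. On this image, recover $\omega1_{[0,t]}$ by $\Gamma^{-1}$. Compute $\xi(t)$ and $\lim_kk\int_{t-1/k}^t\omega$, and substitute them for $\xi(t)$ and $\omega(t)$ in $z(t)$. Put $\Phi=0$ off the image and wherever the limit fails to exist.

This defines a Borel map. For any input, Step 1 shows that almost surely the stopped triple belongs to $\mathcal G$ for all $t$. Hence $\hat z(t)=z(t)$ at every Lebesgue point of $\omega$. By Fubini's theorem the filter is exact.

(b) Extend $\bar\omega$ by zero after $T$, and apply the inputs $\pm\bar\omega$. On $[0,T]$ we have $z=\pm\bar z$, the last two blocks of $y$ vanish, and
$$d\eta=-\eta\,dt+\varepsilon p\,dX,\qquad X(t)=\pm\Big(\beta(t)+\varepsilon^{-1}\int_0^th\,ds\Big).$$
Since $p\in C^1$, the measurement is the same continuous function of $X$ for both signs. Put $H=\varepsilon^{-2}\int_0^Th^2dt$. By the Cameron–Martin formula, the two laws of $X$ have densities
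$$\Lambda_\pm=\exp\Big(\pm\varepsilon^{-1}\int_0^Th\,dX-H/2\Big)$$
with respect to Wiener measure, whose expectation we denote by $\mathbb E_0$. For any filter and any $t\le T$, the average of the two mean-square errors is
$$\tfrac12\mathbb E_0\big[\Lambda_+\|\bar z(t)-\hat z(t)\|^2+\Lambda_-\|\bar z(t)+\hat z(t)\|^2\big]
\ge2\|\bar z(t)\|^2\,\mathbb E_0\frac{\Lambda_+\Lambda_-}{\Lambda_++\Lambda_-}\ge e^{-H}\|\bar z(t)\|^2.$$
The first inequality comes from minimizing pointwise over $\hat z(t)$. The second uses $\Lambda_+\Lambda_-=e^{-H}$, $\mathbb E_0(\Lambda_++\Lambda_-)=2$ and Jensen's inequality. This proves (5). ∎

## Appendix B. Proof of Lemma 2

(a) Let $I_0$ be a component of $\{t\in(0,T):\zeta(t)\ne0\}$. The function $\zeta$ vanishes at its left endpoint. Alignment gives $|\zeta^T\zeta|=\|\zeta\|^2>0$ on $I_0$. Let $2\phi$ be a continuous argument of $\zeta^T\zeta$. Then $\phi$ is locally absolutely continuous, and each $\rho_\sigma=e^{-i\phi}\zeta_\sigma$ is real. Multiplying (7) by $e^{-i\phi}$ and separating real and imaginary parts gives, almost everywhere,
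$$\dot\rho_\sigma=\rho_{\partial\sigma},\qquad\dot\phi\,\rho_\sigma=\rho_{\mu\sigma}\qquad(|\sigma|<d).\tag{B.1}$$
The first relation implies $\rho_\sigma\in C^{d-|\sigma|}(I_0)$.

Put $\rho=\rho_\emptyset$. If $\rho$ vanished identically on $I_0$, so would every $\rho_\sigma$, by (B.1). We can therefore choose a component $I$ of $\{t\in I_0:\rho(t)\ne0\}$, and $\rho$ tends to zero at its left endpoint. On $I$, the derivative $\dot\phi$ agrees almost everywhere with
$$\theta=\rho^T\rho_\mu/\|\rho\|^2\in C^{d-1}(I).$$
By (B.1), continuity and induction, $\rho_\sigma=\sigma\rho$ for $|\sigma|\le d$. The algebraic equation in (7) now gives (6).

(b) We have $\frac d{dt}(e^{i\phi}\sigma\rho)=e^{i\phi}(\partial\sigma\rho+i\mu\sigma\rho)$, so the equations in (7) hold on $(0,T]$. By hypothesis, $\zeta$ and $\dot\zeta$ tend to zero as $t\downarrow0$. Alignment holds because every $\sigma\rho$ is real. ∎

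## Appendix C. Proof of Theorem 1

*Step 1: the construction.* Take $P(a_2,\dots,a_\ell)$ from Proposition 1. For a scalar function $\theta(t)$, put $\mathcal D=\theta\,d/dt$ and $\psi=\dot\theta$. For $1\le j\le\ell$, define
$$\psi_j=\Bigg(\prod_{\substack{0\le k\le\ell\\k\ne j}}\frac{\mathcal D^2+k^2}{k^2-j^2}\Bigg)\psi,\qquad a_j=\psi_j^2+j^{-2}(\mathcal D\psi_j)^2,$$
and let
$$\chi=\Big(\mathcal D\prod_{k=1}^\ell(\mathcal D^2+k^2)\Big)\psi.$$
These are polynomials in $\theta$ and its derivatives, with rational coefficients.

Let $\rho=(\rho_1,\dots,\rho_\ell)$ with $\rho_j\in\mathbb R^2$. Put $g_1=\rho_1$ and $g_j=\rho_1+\psi_1\rho_j$ for $j\ge2$. With $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and an integer $M$ chosen below, impose
$$\chi\rho=0,\qquad(a_1-1)\rho=0,\qquad P(a_2,\dots,a_\ell)\rho=0,\qquad(\alpha a_2-1)\rho=0,\tag{C.1}$$
$$\mathcal Dg_1=M\psi g_1,\qquad\mathcal Dg_j=M\psi g_j+2a_jJg_j\quad(j\ge2).\tag{C.2}$$

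Multiplication by $\dot\theta$ is the operator $\partial\mu-\mu\partial$. Multiplication by a higher derivative of $\theta$ is an iterated commutator with $\partial$. Hence (C.1)–(C.2) can be written in the form (6), with $\nu=2\ell$.

The parameters $M$ and $\alpha$ enter only the coefficients, so we can choose the bound $d\ge2\ell+3$ on word lengths independently of them. Now put $M=d+2$. After clearing denominators, each $L_\sigma$ is affine in $\alpha$ with integer coefficients. Form (7), then (3), and then either system (4). For $\varepsilon=1$ the matrices have the form stated in the theorem. Steps 2 and 3 apply to every $\varepsilon\ne0$.

*Step 2: a nonzero aligned solution forces $1/\alpha\in S$.* Take $\theta$, $\rho$ and $I=(t_0,t_1)$ from Lemma 2(a). Since $\rho$ has no zero, the four scalar factors in (C.1) vanish on $I$. In particular $a_1=1$, so $\theta$ is not identically zero.

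Let $I'$ be a component of $\{t\in I:\theta(t)\ne0\}$, with left endpoint $t_0'$. On $I'$ use the variable $\tau=\int dt/\theta$, for which $\mathcal D=d/d\tau$. The equation $\chi=0$ says that $\psi$ is a trigonometric polynomial in $\tau$ of degree at most $\ell$. Its $j$th harmonic is $\psi_j$, and $a_j$ is the squared amplitude of that harmonic. Each $a_j$ is thus a nonnegative constant. After shifting $\tau$ we have $\psi_1=\sin\tau$.

Since $\mathcal D\theta=\psi\theta$, equations (C.2) give
$$g_1=\theta^Mc_1,\qquad g_j=\theta^Me^{2a_j\tau J}c_j\quad(j\ge2),\tag{C.3}$$
with constant vectors $c_j$. These are not all zero, because $\rho$ has no zero.

We claim that $\tau$ is unbounded as $t\downarrow t_0'$. Suppose not. Then $|\theta|$ stays away from zero near $t_0'$, since $d\log|\theta|/d\tau=\psi$ is bounded. If $t_0'>t_0$, this contradicts $\theta(t_0')=0$. If $t_0'=t_0$, then $\rho\to0$, so every $g_j\to0$, which contradicts (C.3).

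The range of $\tau$ therefore contains two consecutive multiples $k\pi$ and $(k+1)\pi$ of $\pi$. At both points $\psi_1=0$, so $g_j=g_1$. Thus
$$e^{2\pi ka_jJ}c_j=c_1=e^{2\pi(k+1)a_jJ}c_j\qquad(j\ge2).$$
All the $c_j$ have the same norm, so none is zero. The rotation $e^{2\pi a_jJ}$ fixes $c_j$, and hence $a_j$ is an integer. The equations $P(a_2,\dots,a_\ell)=0$ and $\alpha a_2=1$ now show that $1/\alpha=a_2\in S$. Together with Lemma 1(a), this proves (b).

*Step 3: the converse.* Let $\alpha=1/a_2$ with $a_2\in S$. Choose nonnegative integers $a_3,\dots,a_\ell$ with $P(a_2,\dots,a_\ell)=0$. Put
$$\psi(\tau)=c+\sin\tau+\sum_{j=2}^\ell\sqrt{a_j}\,\sin j\tau,$$
with $c$ so large that $\psi\ge1$, and define
$$\theta=\exp\int_0^\tau\psi,\qquad t=\int_{-\infty}^\tau\theta .$$
The map $\tau\mapsto t$ is a smooth increasing bijection of $\mathbb R$ onto $(0,\infty)$. As a function of $t$, $\theta$ satisfies $\dot\theta=\psi$ and tends to zero as $t\downarrow0$. Also $\mathcal D=d/d\tau$. With $e_1=(1,0)^T$, set
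$$\rho_1=\theta^Me_1,\qquad\rho_j=\theta^M\,\frac{(e^{2a_j\tau J}-I)e_1}{\sin\tau}\quad(j\ge2).$$
Because $a_j$ is an integer, the quotient extends to a trigonometric polynomial. Substitution verifies (C.1) and (C.2).

For any trigonometric polynomial $R$,
$$\frac d{dt}\big(\theta^kR(\tau)\big)=\theta^{k-1}\big(k\psi R+R'\big).$$
It follows that $\sigma\rho=O(\theta^{M-|\sigma|})\to0$ as $t\downarrow0$ for all $|\sigma|\le d+1$.

Lemma 2(b) now gives a nonzero $C^1$ aligned solution on every interval $[0,T]$. For small $T$ we have $|\phi|\le\pi/4$, so $b=hp$ with $h=\tan\phi$ and $|h|\le1$. By (5) with $z=\omega$, we get $\gamma^*\ge e^{-T/(2\varepsilon^2)}$. Letting $T\downarrow0$ proves (a).

*Step 4: no noise.* Let $\varepsilon=0$ and $y=0$. Then $b=0$, so $\zeta$ is a real solution of (7), and in particular it is aligned. If it were nonzero, the phase $\phi$ in Appendix B would be constant. This gives $\theta\equiv0$, contrary to $a_1=1$. Hence $\xi=0$ and $\omega=0$, which completes (c). ∎

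## Appendix D. Proof of Theorem 2

(b)⇒(c). The state stays in $\mathcal R$, and $\omega=K(y-C_2x)+\Pi\omega$. The error $e=x-\hat x$ therefore satisfies
$$de=(\bar Ae+B_1\Pi\omega)\,dt+(G_1x+G_2\omega)\,d\beta,\qquad z-\hat z=\bar Ce+D_{11}\Pi\omega.$$
By (b), $e$ stays in the $\bar A$-invariant subspace $\mathcal N\subset\ker\bar C$, and $z=\hat z$.

(c)⇒(a) is immediate.

(a)⇒(b). Fix $T>0$ and a deterministic right-continuous step function $c$. Apply $\omega=c-KC_2x$ on $[0,T)$ and zero afterwards. With $\bar G=G_1-G_2KC_2$, on $[0,T)$ we have
$$dx=(\bar Ax+B_1c)\,dt+(\bar Gx+G_2c)\,d\beta,\qquad y=D_2c,\qquad z=\bar Cx+D_{11}c.\tag{D.1}$$

First take $c=\Pi c_0$ constant. Then $y=0$, so every filter of finite gain gives $\hat z=0$ almost everywhere on $[0,T)$. Since $\gamma^*=0$, we have $z=0$ there. Taking expectations gives
$$D_{11}\Pi c_0+\int_0^t\bar Ce^{\bar As}B_1\Pi c_0\,ds=0\qquad(t<T).$$
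Thus $D_{11}\Pi=0$ and $\operatorname{im}(B_1\Pi)\subset\mathcal N$.

For general $c$, every estimate is deterministic on $[0,T)$, so $\gamma^*=0$ forces $z(t)$ to have zero variance. By the Itô isometry,
$$\int_0^t\mathbb E\big\|\bar Ce^{\bar A(t-s)}\big(\bar Gx(s)+G_2c(s)\big)\big\|^2ds=0\qquad(t<T).$$
By analyticity in $t$ and right-continuity in $s$, almost surely $\bar Gx(s)+G_2c(s)\in\mathcal N$ for all $s<T$. Taking $s=0$ gives $\operatorname{im}G_2\subset\mathcal N$, and then $\bar Gx(s)\in\mathcal N$.

Let $\mathcal S$ be the smallest subspace that almost surely contains $x(s)$ for all such $c$ and all $s<T$. We have just shown that $\bar G\mathcal S\subset\mathcal N$. Since $x$ stays in $\mathcal S$, so do the drift and diffusion coefficients in (D.1). At $s=0$ this gives $\operatorname{im}B_1+\operatorname{im}G_2\subset\mathcal S$. By minimality, $\mathcal S$ is then invariant under $\bar A$ and $\bar G$, and hence under $A$ and $G_1$. Therefore $\mathcal R\subset\mathcal S$ and
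$$G_1\mathcal R\subset\bar G\mathcal S+\operatorname{im}G_2\subset\mathcal N.\qquad∎$$
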